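# Sharp Rates for Practical Muon Stopped on Small Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical Muon computes the Frobenius norm of its momentum at every step in order to normalize the Newton–Schulz input. We ask how stationary the iterate is at which this norm is smallest, or at which it first falls below a threshold. Under bounded variance, standard Nesterov momentum and the schedule that gives a random iterate expected gradient norm $\mathcal O(T^{-1/4})$, the worst-case answer is $\Theta(T^{-1/12})$. Optimal tuning of the learning rate, both momentum coefficients and the threshold gives $\Theta(T^{-1/6})$. With $p\ge2$ noise moments, the tuned rate is $\Theta(T^{-(p-1)/(3p)}+(\log T/T)^{1/4})$, so the polynomial loss ends at four moments. A heavier Nesterov correction can leave the averaged rate unchanged and yet prevent the selected iterate from converging. Requiring small momentum on consecutive steps improves the exponent only beyond $T^{1/3}$ steps. A penalty computed from past gradient norms restores $T^{-1/4}$ up to a logarithm under bounded variance. The upper bounds cover layer-wise finite Newton–Schulz updates and gradient-dependent smoothness, and have no dimension or rank factors.

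## 1 Introduction

Muon divides each momentum matrix by its Frobenius norm and applies a few polynomial iterations to the result (Jordan et al., 2024). Peng, Wang and Yu (2026) prove that this layer-wise method, with a Nesterov correction, has expected average gradient norm $\mathcal O(T^{-1/4})$ independently of matrix size. Their guarantee describes an iterate drawn at random. The momentum, however, is an estimate of the gradient, and its norm is already available. It is natural to stop when that norm is small, or to keep the checkpoint at which it was smallest. Peng et al. warn, in Remark 4.3 and their last appendix, that their tracking estimate need not hold at a data-dependent time. We determine what is lost when the momentum itself chooses the time.

Earlier work selects or certifies the output in other ways. Ghadimi and Lan (2013) rank candidates using fresh gradients. Fang et al. (2018) stop SPIDER when its gradient estimator is small, under almost-sure noise bounds. Cutkosky and Mehta (2021) clip the gradients, after which momentum tracks the gradient at all steps with high probability. For Muon, Tao et al. (2026) give tight bounds on the smallest true gradient along the run, which is not observable. The closest work on stopping Muon, *Trajectory-Adaptive Stopping Rules* (2026), builds confidence sequences for the running average of the gradient norm from a known variance proxy. Table 1 compares the outputs covered. To our knowledge, sharp rates for an iterate selected by unclipped momentum have not been established, even for normalized SGD.

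**Table 1.** Output rules and guarantees. The first row for this work uses schedule (6) with $a=1$.

| Work | Method | Output or certified quantity | Noise | Guarantee |
|---|---|---|---|---|
| Ghadimi and Lan (2013) | SGD | Candidate validated on fresh samples | Bounded variance | $\mathcal O(T^{-1/4})$ at fixed confidence |
| Peng et al. (2026) | Practical Muon | Random iterate | Bounded variance | $\mathcal O(T^{-1/4})$ |
| Tao et al. (2026) | Exact-polar Muon | Smallest true gradient | Bounded covariance | $\Theta(T^{-1/4})$ |
| *Trajectory-Adaptive Stopping Rules* (2026) | Muon and variants | Running average | Known variance proxy | Confidence sequence |
| **This work** | Practical Muon | Small momentum | Bounded variance | $\Theta(T^{-1/12})$ |
| **This work** | Same, optimally tuned | Small momentum | Bounded variance | $\Theta(T^{-1/6})$ |
| **This work** | Same, tuned | Small penalized momentum | Bounded variance | $\mathcal O((\log T/T)^{1/4})$ |

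The obstacle is that one rare sample can cancel the momentum, and a rule that searches for small momentum finds that sample. Bounding the largest tracking error does not give the right answer, since that error can remain of constant order. A cancellation is harmful only while the gradient is large, and descent limits the number of such steps. Our upper bound restricts a maximal inequality to those steps. The lower bound makes their number as large as the objective gap allows.

Section 3 first proves these two bounds and derives the sharp rates. It then examines two remedies that need no extra gradient queries.

## 2 Preliminary

We minimize $F$ over tuples $X=(X^{(1)},\dots,X^{(L)})$ of matrices. The symbol $\|\cdot\|$ denotes the Frobenius norm of a block or of a whole tuple. Given $\gamma>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$ and $M_0=0$, the algorithm of Peng et al. (2026) is

$$
\begin{aligned}
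G_t&=\nabla F(X_t)+\varepsilon_t, & M_t&=\beta_1M_{t-1}+(1-\beta_1)G_t,\\
N_t&=\beta_2M_t+(1-\beta_2)G_t, & X_{t+1}&=X_t-\gamma O_t .
\end{aligned}\tag{1}
$$

The block $O_t^{(l)}$ is obtained by applying a scalar map $\phi$ to the singular values of $N_t^{(l)}/\|N_t^{(l)}\|$. It is zero if $N_t^{(l)}=0$. We assume $\ell s\le\phi(s)\le us$ on $[0,1]$, with $\ell>0$. Peng et al. verify this for the five-step quintic with $\ell=17/25$ and $u=3.4445^5$.

**Proposition 2.1 (Alignment and energy; Peng et al., 2026).** With $U=u\sqrt L$, we have $\langle N_t,O_t\rangle\ge\ell\|N_t\|$ and $\|O_t\|\le U$.

Indeed, the normalized singular values of a nonzero block satisfy $\sum_is_i\phi(s_i)\ge\ell$ and $\sum_i\phi(s_i)^2\le u^2$.

**Assumption 2.2 (Initial gap).** $F(X_1)-\inf F\le D$.

**Assumption 2.3 (Joint smoothness).** For all $X,Y$,
$$\|\nabla F(X)-\nabla F(Y)\|\le\bigl(K_0+K_1\|\nabla F(X)\|\bigr)\|X-Y\|.$$

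**Assumption 2.4 (Noise moments).** For some $p\ge2$, conditionally on the past $\mathcal F_{t-1}$,
$$\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\varepsilon_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p .$$

**Scope of the assumptions.** We fix $D,K_0,\sigma>0$ and $K_1\ge0$. The assumptions of Peng et al. imply ours with $K_0=\mathcal L_0+(1-q)\mathcal L_1$, $K_1=q\mathcal L_1$, $p=2$ and $\sigma^2=\sum_l\sigma_{(l)}^2$. Constants $c,C$ may depend on $p,L,\ell,u,D,K_0,K_1,\sigma$ and on fixed schedule parameters. They never depend on $T$ or on the matrix sizes.

**Selection rules.** Because $M_0=0$, early momenta are small for a trivial reason. We therefore use only the indices $I=\{t_0,\dots,T\}$, where $t_0=\lfloor T/2\rfloor+1$ and $T\ge3$. For an observable score $s_t$ and a threshold $\theta\ge0$, set

$$\tau_\theta=\min\Bigl\{t\in I:\ s_t\le\max\bigl\{\theta,\min_{j\in I}s_j\bigr\}\Bigr\}.$$

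This rule stops at the first score at or below $\theta$, and returns the smallest score if there is none. The choice $\theta=0$ keeps the best checkpoint. Write $g_t=\|\nabla F(X_t)\|$ and

$$\mathcal R_T[s]=\sup\mathbb E\,g_{\tau_\theta},$$

where the supremum runs over all objectives, initial points and oracles satisfying Assumptions 2.2–2.4. We write $\mathcal R_T$ when $s_t=\|N_t\|$.

## 3 Main Results

Unrolling (1) gives $N_t=\sum_{i<t}w_iG_{t-i}$, where

$$\delta=1-\beta_1,\qquad w=w_0=1-\beta_1\beta_2,\qquad w_i=\beta_2\delta\beta_1^i\quad(i\ge1).$$

The weights sum to one over $i\ge0$, and $\max\{\delta,1-\beta_2\}\le w\le\delta+1-\beta_2$. Define

$$E_t=N_t-\nabla F(X_t),\qquad v=\sqrt\delta+w,\qquad \mathcal E=\frac1{\gamma T}+\frac\gamma\delta+v .$$

Up to constants, $\mathcal E$ is the bound of Peng et al. for a random iterate. Assumptions 2.2–2.4 are in force throughout.

### 3.1 Upper and lower bounds at a selected time

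The averaged guarantee survives stopping.

**Proposition 3.1 (Sums up to a stopping time).** If $U^2K_1\gamma/\delta\le\ell/5$, then every bounded stopping time $\tau$ satisfies

$$\mathbb E\sum_{t\le\tau}\bigl(g_t+\|E_t\|\bigr)\le C\Bigl[\frac1\gamma+\frac1\delta+\Bigl(v+\frac\gamma\delta\Bigr)\mathbb E\tau\Bigr].\tag{2}$$

The gradient at the selected time carries additional terms.

**Theorem 3.2 (Upper bound).** There is $c_0>0$ such that the following holds when $\mathcal E\log T\le c_0$. Put

$$\mathcal J=\min\Bigl\{wT^{1/p},\ \ (w^pT\mathcal E)^{1/(p+1)}+\frac\gamma\delta\log T\Bigr\}.$$

Every random index $\tau\in I$, which may depend on the entire run, satisfies

$$\mathbb Eg_\tau\le C\bigl(\mathbb E\|N_\tau\|+\mathcal E+\sqrt{\delta\log T}+\mathcal J\bigr).\tag{3}$$

In particular,

$$\mathcal R_T\le C\bigl(\theta+\mathcal E+\sqrt{\delta\log T}+\mathcal J\bigr).\tag{4}$$

**Theorem 3.3 (Lower bound).** For all block sizes and all $T,\gamma,\beta_1,\beta_2,\theta$,

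$$\mathcal R_T\ge c\min\{1,\mathcal B\},\qquad
\mathcal B=\frac1{\gamma T}+\frac\gamma\delta+\Bigl(\frac{w^p}{\gamma}\Bigr)^{1/(p+1)}+\sqrt{\delta\log\frac e\delta}.\tag{5}$$

The hard objectives are $K_0$-smooth and depend on one matrix entry. The first three terms of $\mathcal B$ need only oracles $\nabla f(X;\xi)$ with independent, identically distributed samples $\xi$.

### 3.2 Sharp rates

Peng et al. use the schedule

$$\gamma=\gamma_0T^{-3/4},\qquad\delta=\delta_0T^{-1/2},\qquad\beta_2=1-\delta^a,\qquad a>\tfrac12.\tag{6}$$

The standard Nesterov rule is $a=1$. Write $\bar a=\min\{a,1\}$.

**Corollary 3.4 (Rate under the averaged-optimal schedule).** Under (6), with $\theta=\mathcal O(T^{-1/4})$ and $T$ large,

$$
\mathcal R_T=
\begin{cases}
\Omega(1), & 2\bar ap\le3,\\[2pt]
\Theta\bigl(T^{-(2\bar ap-3)/(4p+4)}\bigr), & 3<2\bar ap<p+4,\\[2pt]
\Theta\bigl(T^{-1/4}\sqrt{\log T}\bigr), & 2\bar ap\ge p+4.
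\end{cases}
$$

For bounded variance, the rate is $\Theta(T^{-1/12})$ when $a\ge1$, and $\mathcal R_T\to0$ if and only if $a>3/4$.

**Corollary 3.5 (Optimally tuned rate).** Fix $a>1/2$ and let $\beta_2=1-\delta^a$. For large $T$,

$$\inf_{\gamma,\beta_1,\theta}\mathcal R_T=\Theta\Bigl(T^{-\kappa}+\Bigl(\frac{\log T}T\Bigr)^{1/4}\Bigr),\qquad
\kappa=\frac{\bar ap-1}{p(2\bar a+1)}.$$

If $\beta_2\in[0,1]$ is also tuned, the same formula holds with $\kappa=(p-1)/(3p)$. This gives $\Theta(T^{-1/6})$ for $p=2$, and $\Theta((\log T/T)^{1/4})$ exactly when $p\ge4$.

Under bounded variance, selection by momentum therefore needs order $\epsilon^{-6}$ iterations to reach accuracy $\epsilon$. A random choice needs only order $\epsilon^{-4}$.

### 3.3 Two remedies

A common safeguard is patience: the criterion must hold on $H$ consecutive steps. This corresponds to the score $N_t^*=\max_{0\le i<H}\|N_{t-i}\|$.

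**Theorem 3.6 (Sharp effect of patience).** Let $p=2$, use (6) with $a\ge1$, and let $\theta=\theta_0T^{-1/4}$ with $\theta_0>0$. If $H=\lceil T^b\rceil$ for a fixed $b\in(0,1/2)$, then

$$\mathcal R_T[N^*]=\Theta\bigl(\min\{T^{-1/12},\,T^{1/4-b}\}\bigr).$$

The exponent does not improve until $H$ exceeds $T^{1/3}$. It approaches $1/4$ only as $H$ approaches the memory $1/\delta$ of the momentum.

A sample that cancels the momentum is large, and its size can be observed. This suggests the score

$$\Lambda_t=\|N_t\|+\sqrt{\log T}\;Q_t,\qquad Q_t^2=\sum_{i<t}w_i^2\|G_{t-i}\|^2 .$$

The weights are geometric for $i\ge1$, so one scalar recursion maintains $Q_t$. The score uses no problem constants. It follows the principle of sample-variance penalization (Maurer and Pontil, 2009) and of self-normalized concentration (de la Peña, Lai and Shao, 2009).

**Theorem 3.7 (Penalized momentum).** Let $p=2$ and $\mathcal E\log T\le c_0$, with $c_0$ small enough. With probability at least $1-5T^{-2}$,

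$$g_t\le C\bigl(\Lambda_t+\mathcal E+v\sqrt{\log T}\bigr)\qquad\text{for all }t\in I.\tag{7}$$

Moreover, $\mathcal R_T[\Lambda]\le C(\theta+\mathcal E+v\sqrt{\log T})$.

Take $\theta=0$ and any $a>1/2$. Under (6), this bound is $\mathcal O(T^{-1/4}\sqrt{\log T})$. With $\delta=(T\log T)^{-1/2}$ and $\gamma=\sqrt{\delta/T}$, it is $\mathcal O((\log T/T)^{1/4})$. With two moments, the penalized score thus attains the best rate that the plain score attains with any number of moments.

## 4 Discussion

### 4.1 Tracking at a selected time

**Remark 4.1 (The uniform tracking error need not vanish).** The conditional certificate of Peng et al. assumes a pathwise bound on $\max_t\|E_t\|$. Take $F=0$, and let one noise entry equal $\pm\sigma\sqrt T$ with probability $1/(2T)$ each and zero otherwise. With probability at least $1-1/e$ a nonzero sample occurs. Under (6), the first one gives $\|E_t\|=w\sigma\sqrt T\ge\delta_0\sigma$. The rate $T^{-1/12}$ therefore cannot come from a uniform tracking bound.

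**Remark 4.2 (Origin of the exponent).** The proofs formalize the following count. The objective gap supports about $1/(\gamma\epsilon)$ steps at gradient norm $\epsilon$. Cancelling the momentum takes a sample of size $\epsilon/w$, which may have probability about $(w/\epsilon)^p$. These quantities balance at $\epsilon^{p+1}=w^p/\gamma$. The averaged bound depends on the noise through the Euclidean norm of the weights, which has order $\sqrt\delta$ for all $a>1/2$. Selection also depends on the largest weight $w\asymp\delta^{\bar a}$. This is how the Nesterov exponent enters the leading term.

### 4.2 Scope

**Remark 4.3 (Other update maps).** The upper bounds use the orthogonalization only through Proposition 2.1. The lower bounds use only its action on a matrix with one nonzero entry. All results therefore apply to normalized momentum SGD. They also apply, with dimension-dependent $U$, to exact-polar Muon and to Signum.

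**Remark 4.4 (Limitations).** The lower bounds are worst-case statements. Their instances depend on the horizon and hyperparameters, and their noise is chosen to cancel the momentum. The logarithmic term in (5) uses bounded noise whose conditional law depends on the past. We do not claim that (4) and (5) match for every hyperparameter choice. Hyperparameters are constant within a run, arithmetic is exact, and there is no normalization stabilizer.

## 5 Conclusion

Under bounded variance, the Muon iterate with the smallest momentum can be polynomially less stationary than a random iterate. We determined the sharp loss under the averaged-optimal schedule and under optimal tuning, together with its dependence on noise moments, the Nesterov correction and patience. Recording the size of recent gradients removes the polynomial loss without changing the trajectory. Sharp rates for time-varying hyperparameters remain open.

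## Appendix A. Useful Lemmas

Write
$$Y_t=\delta\sum_{i<t}\beta_1^i\varepsilon_{t-i},\qquad Z_t=\sum_{i<t}w_i\varepsilon_{t-i}=\beta_2Y_t+(1-\beta_2)\varepsilon_t .$$

The first lemma is a pathwise form of the decomposition into noise, initialization and drift used by Peng et al.

**Lemma A.1.** We have $g_1\le C$, and for all $s,t$,

$$\|\nabla F(X_s)-\nabla F(X_t)\|\le U\gamma|s-t|(K_0+K_1g_t),\tag{8}$$

$$\|E_t\|\le\|Z_t\|+\beta_1^tg_1+\frac{U\gamma}\delta(K_0+K_1g_t).\tag{9}$$

*Proof.* Integrating Assumption 2.3 along a segment gives

$$F(X+V)\le F(X)+\langle\nabla F(X),V\rangle+\tfrac12(K_0+K_1\|\nabla F(X)\|)\|V\|^2.\tag{10}$$

Minimizing over $V$ at $X_1$ yields $g_1^2\le2D(K_0+K_1g_1)$, so $g_1\le C$. Inequality (8) follows from $\|O_t\|\le U$.

Put $X_s=X_1$ for $s\le0$. Since $\sum_{i\ge t}w_i=\beta_2\beta_1^t$,

$$E_t=Z_t-\beta_2\beta_1^t\nabla F(X_1)+\sum_{i\ge0}w_i\bigl(\nabla F(X_{t-i})-\nabla F(X_t)\bigr).$$

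Now use (8) and $\sum_iiw_i\le1/\delta$. ∎

**Lemma A.2 (Pinelis, 1994, Theorem 3.1).** Let $d_1,\dots,d_n$ be martingale differences in a Hilbert space, and let $S=\max_{k\le n}\|d_1+\dots+d_k\|$. Suppose $\eta>0$ and, almost surely,
$$\sum_i\mathbb E\bigl[e^{\eta\|d_i\|}-1-\eta\|d_i\|\,\big|\,\mathcal F_{i-1}\bigr]\le A.$$
Then $\mathbb P(S\ge z)\le2e^{-\eta z+A}$.

The next lemma is a martingale version of the inequality of Fuk and Nagaev (1971).

**Lemma A.3.** In the same notation, if $\mathbb E[\|d_i\|^p\mid\mathcal F_{i-1}]\le1$ for all $i$, then

$$\mathbb P(S\ge z)\le C_p\bigl(nz^{-p}+e^{-z^2/(16n)}\bigr).$$

*Proof.* We may assume $nz^{-p}\le16^{-p}$. Truncate the $d_i$ at norm $y=z/16$. Some term is altered with probability at most $ny^{-p}$. The conditional means of the truncated terms have total norm at most $ny^{1-p}\le z/2$.

After centering, the terms have norm at most $z/8$, conditional second moment at most $1$, and conditional $p$-th moment at most $2^p$. Apply Lemma A.2 at level $z/2$ with $\eta=\mu/z$, using $e^s-1-s\le s^2+s^pe^s$. The exponent is at most

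$$-\frac\mu2+\frac{n\mu^2}{z^2}+2^pnz^{-p}\mu^pe^{\mu/8}.$$

Choose $\mu=\min\{z^2/(4n),\,4\log(z^p/n)\}$. Since $\mu^pe^{\mu/8}\le C_pe^{\mu/4}$, the exponent is at most $-\mu/4+C_p$. ∎

## Appendix B. Proofs of Proposition 3.1 and Theorem 3.2

### B.1 Proof of Proposition 3.1

Proposition 2.1 gives $\langle\nabla F(X_t),O_t\rangle\ge\ell g_t-2U\|E_t\|$. Combining this with (9), (10) and the condition on $\gamma/\delta$,

$$F(X_{t+1})\le F(X_t)-\frac{\gamma\ell}2g_t+C\gamma\Bigl(\|Z_t\|+\beta_1^t+\frac\gamma\delta\Bigr).\tag{11}$$

Next, $\mathbb E[\|Y_t\|^2\mid\mathcal F_{t-1}]\le\beta_1^2\|Y_{t-1}\|^2+\delta^2\sigma^2$, and $\{\tau\ge t\}\in\mathcal F_{t-1}$. Summing gives
$$(1-\beta_1^2)\,\mathbb E\sum_{t\le\tau}\|Y_t\|^2\le\delta^2\sigma^2\,\mathbb E\tau .$$
By Cauchy–Schwarz, $\mathbb E\sum_{t\le\tau}\|Y_t\|\le\sigma\sqrt\delta\,\mathbb E\tau$. Hence $\mathbb E\sum_{t\le\tau}\|Z_t\|\le\sigma v\,\mathbb E\tau$.

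Telescoping (11) up to $\tau$ bounds the expected sum of the $g_t$. Inequality (9) then bounds the expected sum of the $\|E_t\|$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: Reduction to the noise.** By definition, $1/(\delta T)\le\mathcal E^2$. For small $c_0$, Proposition 3.1 applied to the run continued to time $2T$ gives

$$\mathbb E\sum_{t\le2T}(g_t+\|N_t\|)\le CT\mathcal E.\tag{12}$$

Thus $\mathbb E\|N_{\tau_\theta}\|\le\theta+C\mathcal E$, and (4) follows from (3).

Since $\beta_1^{T/2}\le2/(\delta T)$, inequality (9) gives, after its $g_t$ term is absorbed,

$$g_t\le C(\|N_t\|+\|Z_t\|+\mathcal E),\qquad t\in I.\tag{13}$$

**Step 2: A maximal inequality over active windows.** Cover $\{1,\dots,T\}$ by consecutive windows of length $n=\lceil1/\delta\rceil\le T$. In window $j$, let $S_j$ be the largest norm of a partial sum of the noise starting at the window's first index. Let $R_j$ be the largest $\|\varepsilon_t\|$ in that window. Summation by parts within each window, together with $\beta_1^n\le1/e$, gives

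$$\|Z_t\|\le wR_j+2\delta\sum_{0\le i<j}e^{1-i}S_{j-i}\qquad\text{for }t\text{ in window }j.\tag{14}$$

Fix $x\ge0$. Call a window *active* if $g_t\ge x$ at its first index. Let $\nu$ be the expected number of active windows. Let $\Xi_x$ be the maximum of $\delta S_j+wR_j$ over active windows, or zero if there are none.

Whether a window is active is known before its noise is drawn. Lemma A.3, applied conditionally, therefore gives

$$\mathbb P\Bigl(\max_{j\text{ active}}S_j\ge z\Bigr)\le C\bigl(n\nu z^{-p}+Te^{-cz^2/n}\bigr).$$

For the same reason, $\mathbb E\max_{j\text{ active}}R_j^p\le n\nu\sigma^p$. Integrating the tail and using $\delta\le w$, we obtain

$$\mathbb E\,\Xi_x\le C\bigl(w(n\nu)^{1/p}+\sqrt{\delta\log T}\bigr).\tag{15}$$

For $x=0$, all windows are active and $n\nu\le2T$. Then (13)–(15) prove (3) with the first expression in $\mathcal J$.

**Step 3: Counting active windows.** Set
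$$k=\lceil2\log T\rceil,\qquad x=(w^pT\mathcal E)^{1/(p+1)}+C_1\frac\gamma\delta\log T.$$
If $C_1$ is large and $c_0$ is small, (8) shows that

$$g_t\ge x\ \text{ and }\ |s-t|\le(k+1)n\quad\Longrightarrow\quad g_s\ge g_t/2.\tag{16}$$

The gradient norm is thus at least $x/2$ throughout every active window. By (12), $n\nu\le CT\mathcal E/x$. Substitution in (15) yields
$$\mathbb E\,\Xi_x\le C\bigl(x+\sqrt{\delta\log T}\bigr).$$

**Step 4: Localization.** If $g_\tau\ge2x$, then by (16) the window containing $\tau$ and its $k$ predecessors, where they exist, are active. In that case (14) gives $\|Z_\tau\|\le C(\Xi_x+e^{-k}\Xi_0)$. Hence, on every path,

$$g_\tau\le2x+C\bigl(\|N_\tau\|+\mathcal E+\Xi_x+T^{-2}\Xi_0\bigr).$$

By Step 2, $T^{-2}\mathbb E\,\Xi_0\le C\mathcal E$. Taking expectations proves (3) with the second expression in $\mathcal J$. ∎

## Appendix C. Proof of Theorem 3.3

Multiplying the objective and the oracle by a positive constant leaves the iterates unchanged. The claim is uniform in $\theta$, so it suffices to treat $K_0=D=\sigma=1$.

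Call $\epsilon$ *forced* if some instance has $\mathbb P(g_{\tau_\theta}\ge\epsilon)\ge1/16$. Let $\epsilon_0$ be a small absolute constant. We show that if $\epsilon\le\epsilon_0$ is not forced, then $\mathcal B\le C\epsilon$. It follows that $\min\{\epsilon_0,\mathcal B/(2C)\}$ is forced, which proves (5).

**Step 1: Prescribing gradients along a path.** Prescribing gradients and then interpolating is a standard device; see, for example, Drori and Shamir (2020). Let $F(X)=f(x)$ with $x=X^{(1)}_{11}$, put all noise in this entry, and start at zero. We identify $G_t,M_t,N_t$ with their values in this entry. With $h=\gamma\phi(1)$, the iteration becomes $x_{t+1}=x_t-h\operatorname{sign}N_t$. As long as the earlier momenta are positive, $x_t=-(t-1)h$.

Call a finite sequence $(y_t)$ a *profile* if

$$|y_{t+1}-y_t|\le h,\qquad |y_t|\le\tfrac12,\qquad h\sum_t|y_t|\le\tfrac12 .$$

Set $f'(-(t-1)h)=y_t$ and interpolate linearly. At both ends, bring $f'$ to zero with slope $\pm1$ and keep it zero afterwards. Then $f$ is $1$-smooth and $\int|f'|\le1$, so its initial gap is at most one.

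Suppose that $N_s>0$ for $s<t$, that $N_t=0$ for some $t\in I$, and that $|y_s|\ge\epsilon$ for $t_0\le s\le t$. Then $\tau_\theta\le t$ and $g_{\tau_\theta}\ge\epsilon$ for every $\theta$. We call this event a *false alarm*.

Steps 2–4 attach a fixed centered noise law to each lattice point. Such an oracle is the gradient of $f(x)+\sum_t\xi^{(t)}\psi_t(x)$. Here the $\psi_t$ are smooth, have disjoint supports, and satisfy $|\psi_t'|\le1$ and $\psi_t'(-(t-1)h)=1$. Restricting the definition of "forced" to these oracles gives the last sentence of the theorem.

**Step 2: Very short and very long steps.** If $hT\epsilon\le1/2$, the noiseless profile $y_1=\dots=y_T=\epsilon$ forces $\epsilon$.

If $h\ge2\pi\epsilon$, choose $h'\in[2\pi\epsilon,4\pi\epsilon]$ with $h/h'$ an integer, and let $f'(x)=\epsilon\cos(2\pi x/h')$. This function is $1$-smooth, has gap at most $4\epsilon^2$, and has gradient $\epsilon$ at every iterate. Since $\epsilon$ is not forced, we conclude that

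$$hT\epsilon>\tfrac12,\qquad h<7\epsilon.\tag{17}$$

Put $k=\lceil2\epsilon/h\rceil$ and $m=\lfloor1/(8h\epsilon)\rfloor$. By (17),

$$kh\le9\epsilon,\qquad k\le18\epsilon^2T,\qquad\frac1{16h\epsilon}\le m\le\frac T4 .$$

Let $\iota>0$ be sufficiently small in terms of all other parameters. The *plateau profile* is

$$y_t=\max\Bigl\{\iota,\ \epsilon\Bigl(1-\frac{t_0-t}k\Bigr)\Bigr\}\quad(t<t_0),\qquad y_t=\epsilon\quad(t_0\le t<t_0+m).$$

It is a profile because $\epsilon/k\le h/2$ and $h\sum_ty_t\le hT\iota+9\epsilon^2+1/8$. No noise is used before $t_0$. Below,
$$b_t=\beta_1\beta_2M_{t-1}+wy_t$$
denotes the value that $N_t$ would take if $\varepsilon_t=0$.

**Step 3: False alarms from lag.** We claim that $\delta k>1/20$. Suppose not.

If $w\ge\delta k$, use the plateau profile. Then $0<b_{t_0}\le(w+\delta k)\epsilon+\iota\le3w\epsilon$. The symmetric noise $\varepsilon_{t_0}=\pm b_{t_0}/w$ is bounded by one and causes a false alarm with probability $1/2$.

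If $w<\delta k$, use no noise. Let $t_1=t_0-k$ and, for $\lambda\in(0,1]$, set

$$y_t=\lambda\max\Bigl\{\iota,\ \frac\epsilon k\bigl(3k-|t-t_1+3k|\bigr)\Bigr\}\quad(t\le t_1),\qquad
y_t=-\frac{\epsilon(t-t_1)}k\quad(t_1<t\le t_0).$$

This is a positive tent followed by a negative ramp. The tent fits because $7k\le T/2$. The sequence is a profile because its increments are at most $\epsilon/k+\iota$ and $h\sum_t|y_t|\le90\epsilon^2+hT\iota$.

For $1\le i\le7k$ we have $w_i\ge(1-w)(1-7k\delta)\delta\ge\delta/2$. The positive part therefore contributes at least $\frac92\lambda\delta k\epsilon$ to $\sum_iw_iy_{t_0-i}$. The ramp contributes a negative amount of size at most $(w+\delta k)\epsilon\le2\delta k\epsilon$. Hence some $\lambda\in(0,1)$ makes this sum zero.

The sums $\sum_iw_iy_{t-i}$ are positive for $t\le t_1$. They are strictly decreasing on $t_1<t\le t_0$, since the positive contribution decays while the negative one grows. Thus $N_t>0$ for $t<t_0$, while $N_{t_0}=0$ and $|y_{t_0}|=\epsilon$. This is a false alarm.

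Both cases force $\epsilon$, which proves the claim. Consequently,

$$h\le180\,\delta\epsilon,\qquad m\delta\ge\frac1{2880\,\epsilon^2}.\tag{18}$$

**Step 4: False alarms from one sample.** Use the plateau profile and let $\varrho=\frac14\min\{w,(w/2\epsilon)^p\}$. At the plateau point with index $t$, set

$$\varepsilon_t=\begin{cases}-b_t/w&\text{with probability }\varrho\quad\text{(a jump)},\\[2pt] \dfrac\varrho{1-\varrho}\,\dfrac{b_t}w&\text{otherwise.}\end{cases}$$

Here $b_t$ is computed along the path with no earlier jump, so it is deterministic.

By induction, $0<b_t\le2\epsilon$. Indeed, this bound makes the positive noise value at most $\epsilon$, so every sample on that path lies in $(0,2\epsilon]$. The noise is centered, and its $p$-th moment is at most $2\varrho(2\epsilon/w)^p\le1$.

The first jump is a false alarm. If $m\varrho\ge1$, a jump occurs with probability at least $1-1/e$. Hence $m\varrho<1$. Since $mw\ge m\delta\ge4$ by (18), it follows that $m(w/2\epsilon)^p<4$. Therefore

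$$w^p\le Ch\epsilon^{p+1}.\tag{19}$$

**Step 5: False alarms from bounded noise.** Use the plateau profile and independent uniform signs $\zeta_t$. Let $\varepsilon_t=\zeta_t$ on the plateau until the first plateau index $\rho$ with $b_\rho\le w$. Then let $\varepsilon_\rho=\zeta_\rho b_\rho/w$, and use no further noise.

Before $\rho$, we have $N_t=b_t\pm w>0$ and $b_{t+1}\ge\beta_1(b_t-\delta)\ge0$. Also $b_{t_0}>0$. Thus $0\le b_\rho\le w$, and the noise is bounded by one. If $\rho$ exists, a false alarm occurs with conditional probability at least $1/2$.

To show that $\rho$ is likely to exist, consider the recursion driven by $G_t=\epsilon+\zeta_t$ on the whole plateau. It agrees with the actual run before $\rho$ and satisfies $M_t\le\epsilon+Y_t$. If $Y_t\le-\epsilon$, then $b_{t+1}\le w$, so $\rho\le t+1$.

By (18), the first $m-1$ plateau steps contain at least $c\epsilon^{-2}$ consecutive windows of length $n=\lceil1/\delta\rceil$. Over window $j$, the variable $Y$ is multiplied by $\beta_1^n$ and receives an independent symmetric increment $W_j$. This increment is distributed as $\delta\sum_{0\le i<n}\beta_1^i\zeta_i$.

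At least $1/(2\delta)$ of these coefficients are at least $\delta/2$. Split the corresponding terms into $r=\lceil64\epsilon^2/\delta\rceil$ groups, each with at least $1/(4\delta r)$ terms. This is possible for small $\epsilon_0$. Each group sum has variance at least $\delta/(16r)$ and fourth moment at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it is at least $\frac18\sqrt{\delta/r}$ with probability at least $3/32$. The remaining terms have a nonnegative sum with probability at least $1/2$. Since $\frac18\sqrt{\delta r}\ge\epsilon$,

$$\mathbb P(|W_j|\ge\epsilon)\ge\tfrac12(3/32)^r .$$

Suppose that $c\epsilon^{-2}\cdot\frac12(3/32)^r\ge1$. With probability at least $1/2$, some window has $|W_j|\ge\epsilon$. Condition on all the magnitudes $|W_i|$ and take the first such window. The signs of the $W_i$ remain independent and uniform. With probability at least $1/4$, therefore, $W_j$ is negative and $Y$ is nonpositive on entering the window. A false alarm then has total probability at least $1/16$, a contradiction.

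Hence $r\ge c\log(1/\epsilon)$, and for small $\epsilon_0$ this gives $\delta\le C\epsilon^2/\log(1/\epsilon)$. Since $\delta\log(e/\delta)$ is increasing on $(0,1]$,

$$\delta\log(e/\delta)\le C\epsilon^2.\tag{20}$$

Finally, $\ell\gamma\le h\le u\gamma$. Inequalities (17)–(20) thus bound all four terms of $\mathcal B$ by $C\epsilon$. ∎

## Appendix D. Proofs of the Corollaries

### D.1 Proof of Corollary 3.4

Under (6), $\mathcal E\asymp T^{-1/4}$ and $w\asymp T^{-\bar a/2}$. Therefore

$$(w^pT\mathcal E)^{1/(p+1)}\asymp(w^p/\gamma)^{1/(p+1)}\asymp T^{-(2\bar ap-3)/(4p+4)}.$$

All three lower bounds follow from (5). If $2\bar ap<p+4$, the displayed quantity dominates $T^{-1/4}\log T$, and we use the second expression in $\mathcal J$ in (4). If $2\bar ap\ge p+4$, then $wT^{1/p}=\mathcal O(T^{-1/4})$, and we use the first. ∎

### D.2 Proof of Corollary 3.5

For the upper bound, take
$$\epsilon=T^{-\kappa}+(\log T/T)^{1/4},\qquad\delta=\frac1{\epsilon^2T},\qquad\gamma=\epsilon\delta,\qquad\theta=0 .$$
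Then $1/(\gamma T)=\gamma/\delta=\epsilon$ and $\delta\log T\le\epsilon^2$. Also,
$$wT^{1/p}\le2T^{\bar a(2\kappa-1)+1/p}=2T^{-\kappa}.$$
Thus (4) is at most $C\epsilon$.

For the lower bound, we may assume $\mathcal B\le1$. The first two terms of $\mathcal B$ give $\delta\ge1/(\mathcal B^2T)$. The second and third give

$$\delta^{\bar ap}\le w^p\le\gamma\mathcal B^{p+1}\le\delta\mathcal B^{p+2}.$$

Since $\bar ap>1$, these inequalities imply $\mathcal B\ge T^{-\kappa}$. The fourth term gives $\mathcal B^4T\ge\log(e\mathcal B^2T)\ge1$. Hence $\mathcal B^2T\ge\sqrt T$ and $\mathcal B^4T\ge\frac12\log T$.

For arbitrary $\beta_2$ we have $w\ge\delta$, so the same lower bound holds with $\bar a=1$. The choice $a=1$ attains it. ∎

## Appendix E. Proofs for the Two Remedies

In both proofs, (8) gives $g_t\le CT$ on every path. Also $\mathcal E^4\ge\frac1{\gamma T}\cdot\frac\gamma\delta\cdot\delta=\frac1T$. An event of probability $\mathcal O(T^{-2})$ therefore contributes at most $C\mathcal E$ to $\mathbb Eg_\tau$.

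### E.1 Proof of Theorem 3.6

Take $T$ large. Then $w\le2\delta$, $H\le1/\delta$ and $\mathcal E\asymp\sqrt\delta\asymp T^{-1/4}$. Let $\tau$ be the selected index.

**Step 1: The selected score is small.** By (8) and (9), for $t\in I$,
$$N_t^*\le C\Bigl(g_t+\mathcal E+\max_{i<H}\|Z_{t-i}\|\Bigr).$$
These $H$ indices meet at most two windows. Since $\mathbb ER_j$ and $\mathbb ES_j$ are at most $C\sqrt n$, inequality (14) bounds the expected maximum by $C\sqrt\delta$.

Averaging over $t$ and using (12) gives $\mathbb EN^*_\tau\le CT^{-1/4}$. As $\|N_\tau\|\le N_\tau^*$, inequality (3) yields $\mathbb Eg_\tau\le CT^{-1/12}$.

**Step 2: Long stretches of small momentum.** Fix an integer $r$ with $r(1/2-b)>3$, and let $H'=\lfloor H/(3r)\rfloor$. For each $t\in I$, divide the last $rH'$ steps up to $t$ into $r$ intervals of length $H'$.

By conditional Chebyshev, the mean noise on one interval has norm above $\sigma/\sqrt{H'H\delta}$ with probability at most $H\delta$. This happens on all $r$ intervals with probability at most $(H\delta)^r\le T^{-3}$. Markov's inequality also gives $\mathbb P(\max_{s\le T}\|\varepsilon_s\|>\sigma T^2)\le T^{-3}$. Thus, outside an event of probability $2T^{-2}$:

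- every $t\in I$ has an interval whose mean noise has norm at most $C/(H\sqrt\delta)$;
- $\|M_s\|\le CT^2$ for all $s\le T$.

Eliminating $G_s$ from (1) gives
$$M_s=\frac\delta wN_s+\Bigl(1-\frac\delta w\Bigr)M_{s-1},\qquad \frac12\le\frac\delta w\le1 .$$
For $t-H/3\le s\le t$, it follows that
$$\|M_s\|\le N_t^*+C2^{-2H/3}T^2\le N_t^*+1/T.$$
Since $G_s=(M_s-M_{s-1})/\delta+M_{s-1}$, the mean of $G_s$ on each interval has norm at most $C(N_t^*+1/T)/(H\delta)$. Take the interval with small mean noise and apply (8). This gives

$$g_t\le C\,\frac{N_t^*+\sqrt\delta}{H\delta}+C\mathcal E\qquad(t\in I).$$

By Step 1, $\mathbb Eg_\tau\le CT^{1/4-b}$.

**Step 3: Lower bound.** Normalize as in Appendix C, and set $\epsilon=c_1\min\{T^{-1/12},T^{1/4-b}\}$ for a small constant $c_1$. Then (17) holds, so the plateau profile is available. Its length is $m\asymp1/(h\epsilon)\ge cT^{5/6}$.

Use the oracle from Step 4 of Appendix C with two changes. Take $\varrho=1/m$, and replace $b_t/w$ by $(\beta_1M_{t-1}+\delta\epsilon)/\delta$, again computed along the path without jumps. The first jump now makes $M_t=0$.

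Since $\varrho\le\delta/4$, the same induction places all samples other than jumps in $(0,2\epsilon]$. The variance is at most
$$2\varrho(2\epsilon/\delta)^2\le C\epsilon^3T^{1/4}\le1 .$$

With probability at least $1/4$, the first jump occurs at a time $t$ in the first half of the plateau, and no jump occurs in the next $H$ steps. At time $t$ the iterate stays put or moves back one lattice point. For $1\le i\le H$ we then have
$$0<N_{t+i}\le2\epsilon(w+H\delta)\le\theta,$$
provided $c_1$ is small. Hence $\tau\le t+H$. Every iterate from time $t_0$ to time $t+H$ has gradient at least $\epsilon-h\ge\epsilon/2$. Thus $\mathbb Eg_\tau\ge\epsilon/8$. ∎

### E.2 Proof of Theorem 3.7

Write $\lambda=\sqrt{\log T}$ and $\widetilde Q_t^2=\sum_{i<t}w_i^2\|\varepsilon_{t-i}\|^2$. Since $\sum_iw_i^2\le v^2$, we have $\mathbb E\widetilde Q_t^2\le v^2\sigma^2$.

**Step 1: Self-normalization.** Fix $t$ and a level $y=2^jv\sigma/\lambda$, with $j\in\{0,\dots,T\}$. Truncate the martingale differences $w_{t-s}\varepsilon_s$, $s\le t$, at norm $y$. The discarded terms have total norm at most $\widetilde Q_t^2/y$. The conditional means of the retained terms have total norm at most $v^2\sigma^2/y$.

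The centered retained terms are bounded by $2y$. Apply Lemma A.2 with $\eta=1/(2y)$ and $A=v^2\sigma^2/(4y^2)\le\lambda^2/4$. Their sum has norm at most $10y\lambda^2$, except with probability $2T^{-4}$. In addition, $\max_t\widetilde Q_t\le2^Tv\sigma$ except with probability $T4^{-T}\le T^{-2}$.

Take a union bound over $t$ and $j$. For each $t$, choose the smallest level with $\lambda y\ge\widetilde Q_t$, so that $\lambda y\le2\widetilde Q_t+v\sigma$. With probability at least $1-5T^{-2}$,

$$\|Z_t\|\le21\lambda(\widetilde Q_t+v\sigma)\qquad\text{for all }t\le T.\tag{21}$$

**Step 2: Passing to observed gradients.** By the triangle inequality, (8), and $\sum_ii^2w_i^2\le2/\delta$,

$$|Q_t-\widetilde Q_t|\le\Bigl(\sum_{i<t}w_i^2g_{t-i}^2\Bigr)^{1/2}\le Cv(g_t+\mathcal E).\tag{22}$$

Insert (21) and (22) into (13). Since $\lambda v\le c_0$, the resulting term $C\lambda vg_t$ can be absorbed on the left. This proves (7).

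**Step 3: The selected score.** By (12) and (22), the average of $\mathbb E\Lambda_t$ over $I$ is at most $C(\mathcal E+\lambda v)$. Hence $\mathbb E\Lambda_{\tau_\theta}\le\theta+C(\mathcal E+\lambda v)$. Taking expectations in (7) and adding the contribution of the exceptional event proves the bound on $\mathcal R_T[\Lambda]$. ∎
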